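# A Short Proof of Structure Recovery for Partitioned Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Liu, Suzuki, Sugiyama and Fukumizu that a group-lasso estimate of the *partitioned ratio* recovers its sparsity pattern $S$ from $n=O(|S|^2\log m)$ samples of $m$ variables. The proof examines an arbitrary minimizer and shows that the error made by linearizing its gradient satisfies a linear inequality, which can be solved at once. No restricted problem, localization argument or third derivative is needed, and the smoothness assumption of the original theorem is dropped. Apart from elementary convexity, the only tool is Hoeffding's inequality.

## 1 Introduction

A Markov Network (MN) describes conditional independence among random variables by an undirected graph. When the variables form two groups, one may wish to learn only the links between the groups. Liu et al. (2016) do so by fitting a sparse log-linear model to the Partitioned Ratio (PR), which is the joint density divided by the product of the two group marginals. Their main result (Theorem 5) says that, with high probability, the estimate is unique, has the correct support and is close to the true parameter.

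Results of this kind are usually proved by the primal-dual witness method (Wainwright, 2009; Ravikumar et al., 2010). Liu et al. (2016) bound the gradient at the true parameter and import the witness argument from Liu et al. (2017). General versions were given by Lee et al. (2015) and Li et al. (2015). For logistic regression, Bach (2010) controls the departure from a quadratic loss by generalized self-concordance.

A second line of work starts from the optimality conditions of the estimator itself. For the square loss, van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) exclude false positives by testing these conditions against one vector. Van de Geer and Müller (2012, Section 7) treat quasi-likelihoods through the optimality conditions, using Lipschitz assumptions and separately established error bounds.

In both approaches, much of the work for a non-quadratic loss goes into showing that the estimate lies where a quadratic approximation is accurate. Can this step be skipped?

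For the PR model it can. We combine the test vector of van de Geer and Bühlmann with a global bound on the linearization error of the gradient by a Bregman divergence. That bound is a blockwise form of an inequality of Bach (2014, Appendix B); see also Bach and Moulines (2013, Proposition 6). Both ingredients are proved below in a few lines. Our contribution is the observation that, at any minimizer, they bound the linearization error by a small term plus *a fraction of itself*. Support recovery and the error bound then follow together.

Section 2 recalls the estimator and Section 3 gives the linearization bound. Section 4 states the recovery theorem and compares it with the original. The complete proof occupies Appendices A and B. Appendix C concerns only the wording of the original statement.

## 2 Background and Preliminaries

### 2.1 Background and Motivation

A witness proof solves an auxiliary problem restricted to the true support. It confines that solution to a small ball, using curvature throughout the ball, and bounds a Taylor remainder there. It then builds a strictly feasible dual vector and uses a further lemma to transfer the conclusion to all solutions of the original problem.

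Our proof uses quantitative information about the Hessian at one point only, and applies to all solutions from the start. Its probabilistic input is the following classical inequality.

**Theorem 1 (Hoeffding, 1963, Section 5a).** *Let $Z_1,\dots,Z_n$ be i.i.d. with $n\ge2$. Let the kernel $\Phi$, not necessarily symmetric, take values in an interval of length $\rho$. Then $U=\frac1{n(n-1)}\sum_{j\ne k}\Phi(Z_j,Z_k)$ satisfies, for every $\tau>0$,*
$$\Pr(U-\mathbb EU\ge\tau)\le\exp\left(-2\lfloor n/2\rfloor\tau^2/\rho^2\right).$$

### 2.2 Definitions

**Notations.** Parameter vectors consist of $d=(m^2+m)/2$ blocks in $\mathbb R^b$, indexed by the pairs $t=(u,v)$ with $1\le u\le v\le m$. The Euclidean norm is $\|\cdot\|$, and
$$|a|_1=\sum_t\|a_t\|,\qquad |a|_\infty=\max_t\|a_t\|$$
are mutually dual block norms. For a matrix, $\|Y\|_1=\sum_{i,j}|Y_{ij}|$.

**PR model and estimator.** Let $P$ be the law of $\boldsymbol x=(\boldsymbol x_1,\boldsymbol x_2)\in\mathbb R^m$, and let $Q$ be the product of the laws of $\boldsymbol x_1$ and $\boldsymbol x_2$. Collect the pairwise features $f_t(\boldsymbol x)=\psi(x_u,x_v)\in\mathbb R^b$ into a vector $f$. The model is
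$$g(\boldsymbol x;\theta)=\frac{\exp(\theta^\top f(\boldsymbol x))}{\mathbb E_Q\exp(\theta^\top f)},$$
and the true parameter $\theta^*$ satisfies $dP=g(\cdot\,;\theta^*)\,dQ$. Put $S=\{t:\theta_t^*\ne0\}$ and $s=|S|$.

Given $n\ge2$ independent samples $\boldsymbol x^{(i)}$ from $P$, each *permuted sample* $\boldsymbol x^{[j,k]}=(\boldsymbol x_1^{(j)},\boldsymbol x_2^{(k)})$ with $j\neq k$ has law $Q$. The negative log-likelihood is
$$\ell(\theta)=-\frac1n\sum_i\theta^\top f(\boldsymbol x^{(i)})+\log\Big(\frac1{n(n-1)}\sum_{j\ne k}e^{\theta^\top f(\boldsymbol x^{[j,k]})}\Big).$$
The factor $1/n$ follows Appendix D of Liu et al. (2016), and the constant inside the logarithm has no effect on minimizers. The estimator is
$$\hat\theta\in\operatorname*{argmin}_\theta\ \ell(\theta)+\lambda_n|\theta|_1, \tag{1}$$
and $\hat S$ is its set of nonzero blocks.

## 3 Linearization of the Likelihood Gradient

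Write $\langle\cdot\rangle_\theta$ for the average over the permuted samples with weights proportional to $e^{\theta^\top f}$. We omit the subscript when $\theta=\theta^*$. Differentiation gives
$$\nabla\ell(\theta)=\langle f\rangle_\theta-\frac1n\sum_i f(\boldsymbol x^{(i)}),\qquad \nabla^2\ell(\theta)=\langle ff^\top\rangle_\theta-\langle f\rangle_\theta\langle f\rangle_\theta^\top. \tag{2}$$
Thus $\ell$ is convex. Moreover, $a^\top\nabla^2\ell(\theta)a=0$ exactly when $a^\top f$ is constant on the permuted samples. Hence *the null space of the Hessian does not depend on $\theta$*.

Put $w=\nabla\ell(\theta^*)$ and $H=\nabla^2\ell(\theta^*)$. The linearization errors of the loss and of its gradient are
$$D(\delta)=\ell(\theta^*+\delta)-\ell(\theta^*)-w^\top\delta,\qquad R(\delta)=\nabla\ell(\theta^*+\delta)-w-H\delta.$$

**Lemma 1.** *If $\|f_t(\boldsymbol x)\|\le C$ for all $t$ and $\boldsymbol x$, then $|R(\delta)|_\infty\le2C\,D(\delta)$ for every $\delta$.*

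The proof is in Appendix A. Since $\delta$ is unrestricted, the lemma applies to $\hat\theta-\theta^*$ before anything is known about its size.

## 4 High-dimensional Structure Recovery Consistency

We use three assumptions.

**Assumption 1 (Dependency).** Every eigenvalue of $H_{SS}$ is at least $\lambda_{\min}>0$.

**Assumption 2 (Incoherence).** $\|H_{tS}H_{SS}^{-1}\|_1\le1-\alpha$ for all $t\notin S$, where $0<\alpha\le1$.

**Assumption 3 (Bounded PR Model).** $g(\boldsymbol x;\theta^*)\le G$, and every scalar coordinate of $f$ is bounded in absolute value by $C/\sqrt b$. In particular, $\|f_t\|\le C$.

The first two are the conditions of Liu et al. (2016), who require them with probability one. We need them only for the observed sample. The third is part of their Assumption 4, with $G=C_{\max}$ and $C=C_{f_t,\max}$. We do not use their smoothness assumption, their lower bound on $g$, or any bound on $g$ away from $\theta^*$.

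Fix a constant $M\ge C^2G^2/3$ and set
$$\gamma=\frac{\alpha}{2-\alpha},\qquad \lambda_0=\frac{24}{\gamma}\sqrt{\frac{M\log d}{n}},\qquad K_1=4b,\qquad K_2=\frac{\gamma^2}{192\,C^2G^2}.$$
Here $\lambda_0$ is the original lower bound on $\lambda_n$. The value of $M$ in the original proof is at least $C^2G^2/2$, so it is admissible.

**Theorem 2.** *Let Assumption 3 hold, let $\|\theta^*_t\|\ge2\sqrt s\,\lambda_n/\lambda_{\min}$ for all $t\in S$, and let*
$$\lambda_n\ge\lambda_0,\qquad s\lambda_n\le\frac{\gamma\lambda_{\min}}{15\,C}. \tag{3}$$
*There is an event of probability at least $1-K_1\exp(-K_2\lambda_n^2n)$ on which Assumptions 1 and 2 imply the following.*

- *Uniqueness: problem (1) has exactly one solution.*
- *Recovery: $\hat S=S$, and hence $\hat S^c=S^c$.*
- *Error bound: $\|\hat\theta-\theta^*\|\le2\sqrt s\,\lambda_n/\lambda_{\min}$.*

*In particular, let $\lambda_0\le\lambda_n\le\kappa\lambda_0$ for any constant $\kappa\geq 1$. Then (3) holds whenever*
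$$n\ge L\,s^2\log\frac{m^2+m}2,\qquad L=M\Big(\frac{360\,\kappa C}{\gamma^2\lambda_{\min}}\Big)^2,$$
*and the error is at most $\dfrac{48\kappa\sqrt{Ms}}{\gamma\lambda_{\min}}\sqrt{\dfrac{\log d}{n}}$.*

The proof is in Appendix B. This gives the original sample size, probability and rate under fewer assumptions, with $2$ in place of $10$ in the condition on $\|\theta_t^*\|$.

Two features are explicit here but not in the printed statement of Liu et al. (2016): the factor $\sqrt s$ in the error, and an upper limit on $\lambda_n$. Their $\mathcal O(\sqrt{\log d/n})$ conclusion presupposes both. Indeed, on the event used in our proof $|w|_\infty\le\lambda_n/2$, while $\|\nabla_t\ell(\hat\theta)\|=\lambda_n$ on each recovered block. If the Hessian has norm at most $\lambda_{\max}$ between $\theta^*$ and $\hat\theta$, as their smoothness assumption provides, then recovery forces
$$\|\hat\theta-\theta^*\|\ge\frac{\sqrt s\,\lambda_n}{2\lambda_{\max}}.$$
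So their rate concerns $\lambda_n=\mathcal O(\lambda_0)$, and its constant contains $\sqrt s$. Upper limits like the one in (3) are also explicit in Bach (2010), Lee et al. (2015) and Li et al. (2015). The next proposition shows that no case of the original theorem is lost.

**Proposition 1.**

*(a) If $S\neq\emptyset$, then Assumption 1 fails with positive probability for every $n$.*

*(b) There are a model with bounded features and a constant $\lambda_n=\lambda>0$, satisfying $\min_{t\in S}\|\theta_t^*\|\ge10\sqrt s\,\lambda/\lambda_{\min}$, with the following property. Almost surely, for all large $n$, Assumptions 1 and 2 hold but no solution of (1) has support $S$.*

The proof is in Appendix C. By (a), a literal reading of "with probability one" forces $s=0$. Our upper limit is then void, so Theorem 2 contains the literal statement too. Under the useful reading, in which the Hessian conditions concern the observed sample, (b) shows that some upper limit is necessary even for support recovery.

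## A Proof of Lemma 1

Let $h=\delta^\top f-\log\langle e^{\delta^\top f}\rangle$. Then $\langle e^h\rangle=1$, $\langle f\rangle_{\theta^*+\delta}=\langle fe^h\rangle$ and $D(\delta)=-\langle h\rangle$. By (2),
$$R(\delta)=\big\langle(f-\langle f\rangle)(e^h-1-h)\big\rangle.$$
Each block of the first factor has norm at most $2C$. The second factor is nonnegative and has average $D(\delta)$. ∎

## B Proof of Theorem 2

We first bound $w$. Clearing the denominator of the weighted average avoids any separate estimate of the normalization term.

**Lemma 2.** *Under Assumption 3, for every $\varepsilon>0$,*
$$\Pr(|w|_\infty>\varepsilon)\le4bd\exp\Big(-\frac{n\varepsilon^2}{24C^2G^2}\Big).$$

*Proof.* Put $\tau=\varepsilon/(2\sqrt b)$. Let $\varphi$ be one of the $2bd$ scalar coordinates of $\pm(f-\mathbb E_Pf)$. Its values lie in an interval $J\ni0$ of length $2C/\sqrt b$. By (2), if $|w|_\infty>\varepsilon$, then for some such $\varphi$ either $-\frac1n\sum_i\varphi(\boldsymbol x^{(i)})>\tau$ or $\langle\varphi\rangle>\tau$. The second event is the same as
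$$\frac1{n(n-1)}\sum_{j\ne k}g(\boldsymbol x^{[j,k]};\theta^*)\big(\varphi(\boldsymbol x^{[j,k]})-\tau\big)>0.$$
This U-statistic has mean $\mathbb E_P(\varphi-\tau)=-\tau$. The event is empty unless $\tau\in J$, and in that case the kernel takes values in the interval $G\cdot(J-\tau)$. The first event also concerns a U-statistic, whose kernel ignores its second argument.

Since $G\ge1$, Theorem 1 with $\rho=2CG/\sqrt b$ bounds the probability of each event by $\exp(-\lfloor n/2\rfloor\varepsilon^2/(8C^2G^2))$. Use $\lfloor n/2\rfloor\ge n/3$ and sum over the $4bd$ events. ∎

*Proof of Theorem 2.* Write $\lambda=\lambda_n$. The condition $\lambda\ge\lambda_0$ gives $K_2\lambda^2n\ge\log d$. By Lemma 2, the event
$$|w|_\infty\le\gamma\lambda/2$$
therefore fails with probability at most $4bd\,e^{-2K_2\lambda^2n}\le K_1e^{-K_2\lambda^2n}$. Fix a sample in this event that satisfies Assumptions 1 and 2. By convexity and $\gamma\le1$, the objective is at least $\ell(\theta^*)-w^\top\theta^*+\frac\lambda2|\theta|_1$, so it has a minimizer.

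Let $\hat\theta=\theta^*+\delta$ be any minimizer, and put $R=R(\delta)$ and $r=|R|_\infty$. Optimality gives $\nabla\ell(\hat\theta)=-\lambda z$, where $|z|_\infty\le1$ and $z_t^\top\hat\theta_t=\|\hat\theta_t\|$ for all $t$. Thus
$$H\delta=-(\lambda z+w+R). \tag{4}$$

**Splitting the error.** Write $\delta=\xi+\eta$, where
$$\eta_{S^c}=\delta_{S^c},\qquad \eta_S=-H_{SS}^{-1}H_{SS^c}\delta_{S^c}.$$
Then $\xi$ is supported on $S$ and $(H\eta)_S=0$, so $H_{SS}\xi_S=(H\delta)_S$. By (4) and Assumption 1,
$$\|\xi\|\le\frac{\sqrt s}{\lambda_{\min}}\Big(\frac32\lambda+r\Big). \tag{5}$$
Assumption 2 gives
$$|\eta_S|_1\le\sum_{t\notin S}\|H_{tS}H_{SS}^{-1}\|_1\|\delta_t\|\le(1-\alpha)|\delta_{S^c}|_1.$$
Also $z_t^\top\eta_t=\|\delta_t\|$ for $t\notin S$. Hence every vector $e$ satisfies
$$\eta^\top(\lambda z+e)\ge\big[(\lambda-|e|_\infty)-(1-\alpha)(\lambda+|e|_\infty)\big]\,|\delta_{S^c}|_1=(2-\alpha)(\gamma\lambda-|e|_\infty)\,|\delta_{S^c}|_1. \tag{6}$$

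**Bounding the remainder.** Convexity, followed by (6) with $e=w$, gives
$$D(\delta)\le\delta^\top(\nabla\ell(\hat\theta)-w)=-(\xi+\eta)^\top(\lambda z+w)\le-\xi^\top(\lambda z+w)\le\frac32\lambda\sqrt s\,\|\xi\|.$$
Combining this with Lemma 1, (5) and (3), we obtain
$$r\le\frac{3Cs\lambda}{\lambda_{\min}}\Big(\frac32\lambda+r\Big)\le\frac{3\gamma\lambda}{10}+\frac r5.$$
Therefore $r\le3\gamma\lambda/8$, and so $|w+R|_\infty<\gamma\lambda$.

**Conclusion.** By (4) and $\xi^\top H\eta=0$,
$$\eta^\top(\lambda z+w+R)=-\eta^\top H\eta\le0.$$
Now (6) with $e=w+R$ forces $\delta_{S^c}=0$. Hence $\delta=\xi$, and (5) gives $\|\delta\|\le\frac{15}8\sqrt s\,\lambda/\lambda_{\min}$. This proves the error bound. The same quantity is smaller than $\|\theta_t^*\|$ for every $t\in S$, so $\hat S=S$.

All minimizers thus lie in the subspace $\{\theta:\theta_{S^c}=0\}$. On this subspace $\ell$ is strictly convex, because $H_{SS}$ is positive definite and the null space of the Hessian does not depend on $\theta$. So the minimizer is unique.

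The final assertion of the theorem follows by substituting $\lambda\le\kappa\lambda_0$ into (3) and into the error bound. ∎

## C Proof of Proposition 1

**(a)** Let $\varphi$ be a scalar coordinate of $f_t$ with $t\in S$. Choose an interval $J$ of length less than $\sqrt{\lambda_{\min}}$ such that $q=Q(\varphi\in J)>0$.

Under $Q^n$, the $2n$ half-samples are independent. Two applications of Jensen's inequality, as in the counting argument of Kővári et al. (1954), give
$$Q^n\big(\varphi(\boldsymbol x^{[j,k]})\in J\ \ \forall j,k\big)\ge Q^n\big(\varphi(\boldsymbol x^{[j,1]})\in J\ \ \forall j\big)^n\ge q^{n^2}>0,$$
where $j=k$ is allowed. Since $g>0$, the event on the left also has positive probability under $P^n$. On this event, the diagonal entry $\langle\varphi^2\rangle-\langle\varphi\rangle^2$ of $H_{SS}$ is less than $\lambda_{\min}$.

**(b)** Take three variables modulo $3$, with residues represented by $-1,0,1$, grouped as $\{x_1\}$ and $\{x_2,x_3\}$. Let $x_2$ be uniform. Let $x_3$ be a copy of $x_2$ with probability $1/2$, and an independent uniform draw otherwise. Let $y=x_1-x_2$ be independent of $(x_2,x_3)$, with probabilities proportional to $e^{ay}$. Write $\mathbb E_a$ for expectation under this law, and let $P$ be the law at $a=1$.

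Choose $\beta$ so that $\chi(y)=y^2-\beta y$ is uncorrelated with $y$ under $P$. Set $f_{12}=y$ and $f_{13}=c\,\chi(x_1-x_3)$, and let all other features be zero. A single $\psi$ produces these features once the three alphabets are given disjoint labels. The PR is proportional to $e^y$, so we may take $\theta_{12}^*=1$ and $S=\{(1,2)\}$. Moreover,
$$\mathbb E_af_{13}=\frac c2\,\mathbb E_a\chi(y)+\text{const},\qquad \operatorname{Cov}_P(f_{13},f_{12})=0.$$

Put $\alpha=1/2$ and $\lambda_{\min}=\frac12\operatorname{Var}_P(y)$. The analytic function $a\mapsto\mathbb E_a\chi(y)$ equals $2/3$ at zero and tends to $1\mp\beta$ at $\pm\infty$, so it is not constant. We can therefore fix $a\in(0,1)$ close to $1$ with
$$\mathbb E_a\chi(y)\ne\mathbb E_1\chi(y),\qquad 0<\lambda:=\mathbb E_1y-\mathbb E_ay\le\lambda_{\min}/10.$$
Then fix $c$ so large that $|\mathbb E_af_{13}-\mathbb E_1f_{13}|>\lambda$.

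The alphabet is finite, so the smoothness and boundedness assumptions of Liu et al. (2016) hold. Almost surely, $\ell$ and its derivatives converge locally uniformly to their population versions, so Assumptions 1 and 2 hold for all large $n$.

On the line $\theta_{S^c}=0$, the limiting objective is strictly convex and is minimized at $\theta_{12}=a$. The minimizers of (1) over this line therefore converge to that point. At these minimizers,
$$|\nabla_{13}\ell|\to|\mathbb E_af_{13}-\mathbb E_1f_{13}|>\lambda,$$
which violates the optimality condition of the full problem. Hence, for all large $n$, no solution of (1) has support $S$. ∎
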